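# Learning Representations with Transferable Demographic Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair representation should remain fair on tasks that were not seen in training. Oneto, Donini, Maurer and Pontil proved such a guarantee for linear representations, after replacing demographic parity by equality of the group means. We treat demographic parity itself, with no restriction on the form of the representation and no assumption on the tasks beyond bounded inputs. We show that the problem is governed by one number $\Lambda$: the trace norm of the differences of group means, maximized over Lipschitz feature maps. From $T$ tasks in dimension $d$ we learn a representation that moves every input by at most $R$ in mean square. Up to a logarithmic factor, the largest parity gap of a downstream classifier on a new task has expectation at most $\Lambda\sqrt{(1+d/T)/R}$. We prove a matching lower bound. The number of tasks does not depend on the class of downstream classifiers, and the number of examples per task is polynomial in $d$ and in the VC dimension of that class.

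## 1 Introduction

Data representations are often built by one party and used by others, on populations and for purposes unknown to the builder. If a representation is advertised as fair, its fairness has to survive this reuse. The usual requirement is demographic parity: a classifier that reads the representation should accept the two sensitive groups at the same rate.

No nontrivial representation meets this requirement on every population [14]. Oneto, Donini, Maurer and Pontil [19] therefore placed the problem in the learning-to-learn model [4], in which past and future tasks are drawn from a common environment. They formulated demographic parity as equality of two distributions, and then relaxed it to equality of their means. For linear representations they proved that the relaxed constraint transfers. Equal means do not, however, prevent even a thresholded linear score from having a large parity gap.

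This leaves two questions. Which environments admit an accurate representation that is fair in the original sense? How many tasks are needed to learn one?

We answer both through the matrix that appears in the fairness bound of [19]. For a feature map $\phi$, let $\Sigma_\phi$ be the second moment, over tasks, of the difference between the group means of $\phi(x)$. Let $\Lambda$ be the supremum of $\operatorname{tr}\Sigma_\phi^{1/2}$ over 1-Lipschitz maps $\phi$. Our main result is that the minimax parity gap on a new task, with $T$ training tasks and distortion budget $R$, is

$$
\min\Big\{1,\ \frac{\Lambda}{\sqrt R}\sqrt{1+\frac dT}\Big\}
$$

up to a logarithmic factor. The learner does not need to know $\Lambda$. No hypothesis class of representations is involved, and the tasks may have mutually singular input distributions. When the tasks do overlap, we also prove a converse for each individual environment: distortion and unfairness can be small together only if $\Lambda$ is small. The results are statistical, and we make no claim of computational efficiency.

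Section 2 reviews earlier work. Section 3 describes the method, and Section 4 proves its learning bound. Section 5 shows that the bound is optimal, and Section 6 lists open questions.

## 2 Related work

Adversarial training of transferable fair representations was studied in [16]. The use of reconstruction error to protect unknown downstream predictors appears in [18]. Certificates valid for all downstream classifiers are given in [10, 11], and recent work on erasing a sensitive attribute includes [2, 5, 21]. These guarantees concern a fixed population.

Generalization to new tasks has been analysed for a prescribed class of representations, with bounds that depend on its capacity [1, 4, 17]. The closest results are [19] and its sequel [20], which treats MMD and Sinkhorn penalties for shallow networks. Both bound a surrogate for the parity gap. We know of no earlier minimax rate for the transfer of the gap itself.

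For a single task, $\Lambda$ is the earthmover distance between the groups. Dwork et al. [9] showed that this distance controls the parity gap of Lipschitz classifiers. Optimal fair regression on a single task is also described by optimal transport [6, 8]. For several tasks, $\Lambda$ is a Kantorovich–Rubinstein norm of a vector measure, as studied in [7].

Our proofs borrow several ideas. Lemma 2 adapts the resolvent argument in Ball's work on Lipschitz extension [3]. Alternating between a learner and an auditor is standard in fair classification [12]. Averaging many draws from a posterior comes from margin bounds [13]. Our temperature schedule is a discrete form of Herbst's argument [15], and our choice of prior is a boosting argument in the style of [23]. The main new tool is an online smoothing theorem (Theorem 6). It chooses each kernel before seeing the classifier that will be applied to it, and still makes the resulting acceptance probabilities jointly close to a Lipschitz map.

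## 3 Method

Inputs lie in the unit ball $\mathcal X$ of $\mathbb R^d$. A task $\mu$ is a distribution of an input $x$, a sensitive variable $s\in\{1,2\}$ and an output $y$. We write $\mu^1,\mu^2$ for the input distributions of the two groups, and

$$
\Delta_\mu(g)=\int g\,d\mu^1-\int g\,d\mu^2 .
$$

Tasks $\mu_1,\dots,\mu_T$ are drawn independently from an environment $\rho$. The learner receives $m$ independent inputs from each group of each task. Throughout, $C$ denotes a universal constant whose value may change.

A representation is a Markov kernel $K$ from $\mathcal X$ to $\mathcal X$. It sees neither $s$ nor the identity of the task. Write $Kh(x)=\int h(z)K(x,dz)$. For a nonempty class $\mathcal H$ of classifiers $h:\mathcal X\to\{0,1\}$, the distortion and the unfairness of $K$ are

$$
D(K)=\sup_{x\in\mathcal X}\int\|z-x\|^2K(x,dz),\qquad
U_{\mathcal H}(K)=\mathbb E_{\mu\sim\rho}\sup_{h\in\mathcal H}|\Delta_\mu(Kh)| .
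$$

Thus the worst classifier is chosen separately for each new task. When $\mathcal H$ contains all measurable classifiers we write $U(K)$. This is the expected total variation distance between the two encoded groups.

Distortion controls accuracy on every task, seen or unseen. If $q$ is an $L$-Lipschitz predictor and $z\sim K(x,\cdot)$, the triangle inequality gives

$$
\sqrt{\mathbb E(y-q(z))^2}\le\sqrt{\mathbb E(y-q(x))^2}+L\sqrt{D(K)} .
$$

The input $x$ may itself be a pretrained feature vector, in which case $d$ is the number of features.

For $\phi:\mathcal X\to\mathbb R^k$, the vector $\Delta_\mu(\phi)$ is the difference of the group means of $\phi$. Define

$$
\Sigma_\phi=\mathbb E_{\mu\sim\rho}\,\Delta_\mu(\phi)\otimes\Delta_\mu(\phi),\qquad
\Lambda=\Lambda(\rho)=\sup_{k,\ \phi\ \text{1-Lipschitz}}\operatorname{tr}\Sigma_\phi^{1/2}\in[0,\infty].
$$

For $\phi(x)=x$, the matrix $\Sigma_\phi$ is the population version of the matrix in [19]. The next two lemmas are proved in Appendix A.

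**Lemma 1.**

*(i) $\Lambda$ is the supremum of $\mathbb E_\mu\Delta_\mu(g_\mu)$ over bounded measurable families of continuous functions $g_\mu:\mathcal X\to\mathbb R$ such that*

$$
\mathbb E_\mu|g_\mu(x)-g_\mu(x')|^2\le\|x-x'\|^2\quad\text{for all }x,x'. \tag{1}
$$

*(ii) For independent tasks $\mu_1,\dots,\mu_n\sim\rho$, let $\hat\Lambda_n$ be the supremum of $\sum_t\Delta_{\mu_t}(w_t)$ over 1-Lipschitz maps $w:\mathcal X\to\mathbb R^n$. Then $\mathbb E\hat\Lambda_n\le\sqrt n\,\Lambda$.*

The basic step of the method turns a weighted graph into a representation. After this step, every classifier varies slowly along the edges on average. For a finite set $\mathcal Z\subset\mathbb R^d$, let $\mathcal M_r$ be the set of stochastic matrices $M$ on $\mathcal Z$ with $\sum_{z'}M(z,z')\|z-z'\|^2\le r$ for every $z$.

**Lemma 2.** *Let $\mathcal E(g)=\sum_{z,z'}w(z,z')\|g(z)-g(z')\|^2$ with weights $w\ge0$, and let $r>0$. There is $M\in\mathcal M_r$ such that*

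$$
\mathcal E(Mh)\le\frac{\mathcal E(\mathrm{id})}{8r}\quad\text{for all }h:\mathcal Z\to[0,1],
$$

*where $\mathrm{id}(z)=z$.*

It remains to learn the graph. Fix $T\ge2$ and $R,\epsilon\in(0,1]$, and set

$$
N=\min\{d,\lfloor T/2\rfloor\},\quad r=\frac R9,\quad\sigma^2=\frac rd,\quad\omega=\frac{\sqrt r}{8N},\quad\ell=\lceil8\ln(8N)\rceil,\quad\beta=\frac{64N}\epsilon .
$$

Let $J\ge1$ be the integer with $N<4^J\le4N$. Let $S$ denote convolution with the Gaussian distribution $\mathcal N(0,\sigma^2I)$.

Take an $\omega$-net $\mathcal Z\subset\mathcal X$ with $|\mathcal Z|\le(3/\omega)^d\le(72d/\sqrt R)^d$. For $x\in\mathbb R^d$, obtain $[x]\in\mathcal Z$ by projecting $x$ onto $\mathcal X$ and rounding to the net. Then

$$
\|[x]-[x']\|\le\|x-x'\|+2\omega. \tag{2}
$$

For $M\in\mathcal M_r$, the representation $K_M$ adds $\mathcal N(0,2\sigma^2I)$ noise, applies $[\cdot]$, and then applies $M$. Let $\mathcal H_0$ be the set of restrictions to $\mathcal Z$ of the classifiers in $\mathcal H$ and their complements.

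**Clouds.** A cloud is a tuple $\theta=(x,j,\xi_1,\dots,\xi_{n_j})$. It has a centre $x\in\mathbb R^d$, a level $j\in\{1,\dots,J\}$ and $n_j=4^j\ell$ points $\xi_i\in\mathbb R^d$. We write $\theta(u)=n_j^{-1}\sum_iu(\xi_i)$.

A probability measure $\pi$ on $\mathbb R^d$, called the prior, defines a law $Q$ on clouds. Draw $x\sim\pi$, draw $j$ uniformly, and draw the points independently from $\mathcal N(x,\sigma^2I)$.

The method gives more weight to clouds that past classifiers could distinguish from their centres. It then joins these clouds by edges to ordinary Gaussian clouds.

**Main stage.** Given $\pi$, start with the function $H_0=0$ on clouds. For $t=1,\dots,N$, put $\tau_t=1+t/N$ and do the following.

1. Let $Q_t$ be the probability measure proportional to $e^{H_{t-1}/\tau_t}Q$.
2. Couple $\theta\sim Q_t$ with a cloud $\theta'$ that has the same centre and level. Given $(x,j)$, the points $\xi_i'$ of $\theta'$ are independent with law $\mathcal N(x,\sigma^2I)$, and the coupling minimizes $\mathbb E\sum_i\|\xi_i-\xi_i'\|^2$. Define
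$$
\mathcal E_t(g)=\mathbb E\sum_i\|g([\xi_i])-g([\xi_i'])\|^2 .
$$
3. Let $M_t$ be given by Lemma 2 for $\mathcal E_t$, and put $K_t=K_{M_t}$.
4. Open the sample of task $t$. Choose $h_t\in\mathcal H_0$ to maximize the empirical version of $\Delta_{\mu_t}(K_th)$.
5. Put $u_t(x)=M_th_t([x])$ and $g_t=Su_t$. Set
$$
F_t=\{\theta:\ |\theta(u_t)-g_t(x)|>2^{-j-1}\},\qquad H_t=H_{t-1}+\mathbf 1_{F_t}.
$$

The output is $\hat K=N^{-1}\sum_tK_t$.

All choices are made by fixed rules, so a run is determined by $\pi$ and $h_1,\dots,h_N$. Its *exceptional set* is

$$
B=\{x\in\mathbb R^d:W(x)>4\beta\},\qquad W(x)=\mathbb E_Q\big[e^{H_N/2}\,\big|\,x\big].
$$

Let $\mathcal B(\pi)$ be the family of exceptional sets obtained from all sequences in $\mathcal H_0^N$. This family can be computed without data.

**Choice of the prior.** This stage is run first, on tasks $N+1,\dots,2N$. Let $p$ be the average of their $2N$ group distributions, convolved with $\mathcal N(0,\sigma^2I)$. We can produce $m$ independent draws from $p$ by repeatedly picking a random group, taking an unused input and adding noise. Set

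$$
a=\tfrac d2\ln(1+1/r),\qquad I=\lceil\beta a\rceil,\qquad n=\lceil\beta N\ln|\mathcal H_0|\rceil .
$$

Let $\pi_1$ be the centred Gaussian with variance $\sigma^2+1/d$ in each coordinate. For $i=1,\dots,I$, take $n$ fresh draws from $p$. Choose the set $B_i\in\mathcal B(\pi_i)$ that contains the most of them, and let $\pi_{i+1}$ be proportional to $(1+\mathbf 1_{B_i})\pi_i$. Finally, pick $\pi$ uniformly from $\pi_1,\dots,\pi_I$.

## 4 Learning bound

We now bound the unfairness of $\hat K$ on a new task.

**Theorem 3.** *Let $T\ge2$ and $R,\epsilon\in(0,1]$. Let $V\ge1$ be at least the smaller of $\mathrm{VC}(\mathcal H)$ and $(72d/\sqrt R)^d$, and suppose that*

$$
m\ge C\,Vd^5\,\frac{\ln^2(2d/R)}{\epsilon^2}.
$$

*Then $D(\hat K)\le R$ always holds, and for every environment $\rho$,*

$$
\mathbb E\,U_{\mathcal H}(\hat K)\le C\,\frac{\Lambda(\rho)}{\sqrt R}\sqrt{1+\frac dT}\;\ln\frac{2d}\epsilon+\epsilon .
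$$

**Proof.** By Minkowski's inequality, $\sqrt{D(K_t)}\le\sqrt{2r}+\omega+\sqrt r\le\sqrt R$. This proves the first claim.

Sauer's lemma gives $|\mathcal H_0|\le2(|\mathcal Z|+1)^V$. The assumption on $m$ therefore ensures that $m\ge In$, so there are enough draws to choose the prior. Since $a\ge1$, we also have $m\ge\beta^2\ln|\mathcal H_0|$.

We use Theorem 6 of Appendix B. It applies to every prior and every sequence of classifiers, and gives $\pi(B)\le1/\beta$. With $g=(g_1,\dots,g_N)$, it also gives a map $v:\mathbb R^d\to[0,1]^N$ such that

$$
\operatorname{Lip}(v)\le b/\sigma,\qquad\|g-v\|\le b\ \text{ outside }B,\qquad b=C\ln(N\beta). \tag{3}
$$

*The exceptional sets have small mass under $p$.* Condition on tasks $N+1,\dots,2N$. For $x\in\mathcal X$, the formula for the relative entropy of two Gaussians gives $\mathrm{KL}(\mathcal N(x,\sigma^2I)\|\pi_1)\le a$. By convexity, $\mathrm{KL}(p\|\pi_1)\le a$. Moreover,

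$$
\mathrm{KL}(p\|\pi_{i+1})=\mathrm{KL}(p\|\pi_i)-p(B_i)\ln2+\ln(1+\pi_i(B_i)).
$$

Summing over $i$ and using $\pi_i(B_i)\le1/\beta$ yields $I^{-1}\sum_ip(B_i)\le3/\beta$.

Let $\hat p$ be the empirical measure of the $i$-th batch. For any fixed set $B$,

$$
\mathbb Ee^{n\hat p(B)}\le e^{2np(B)},\qquad\mathbb Ee^{-n\hat p(B)}\le e^{-np(B)/2}.
$$

The family $\mathcal B(\pi_i)$ is independent of the batch and has at most $|\mathcal H_0|^N$ members. Hence the maxima of $\hat p-2p$ and of $p/2-\hat p$ over this family each have expectation at most $N\ln|\mathcal H_0|/n\le1/\beta$. Because $B_i$ maximizes $\hat p$,

$$
\mathbb E\max_{B\in\mathcal B(\pi_i)}p(B)\le2\,\mathbb E\hat p(B_i)+\frac2\beta\le4\,\mathbb Ep(B_i)+\frac4\beta .
$$

Averaging over $i$ gives

$$
\mathbb E\max_{B\in\mathcal B(\pi)}p(B)\le\frac{16}\beta. \tag{4}
$$

*The classifiers found in the main stage have small gaps.* For $t\le2N$, let $f_t$ be the density of $(\mu_t^1-\mu_t^2)*\mathcal N(0,\sigma^2I)$. Thus $\Delta_{\mu_t}(Sw)=\int f_tw$. The noise in $K_t$ has variance $2\sigma^2$, so $K_th_t=Sg_t$.

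Let $B$ be the exceptional set of the actual run, and put $w=v+(g-v)\mathbf 1_{B^c}$. By (3) and fact (e) of Appendix A, the map $Sw$ is $2b/\sigma$-Lipschitz. Also $|g_t-w_t|\le\mathbf 1_B$. Therefore

$$
\sum_{t=1}^N\Delta_{\mu_t}(K_th_t)\le\frac{2b}\sigma\hat\Lambda_N+\sum_{t=1}^N\int_B|f_t|. \tag{5}
$$

Let $f^*=\max_{N<i\le2N}|f_i|$. This function is at most $2N$ times the density of $p$, so

$$
\int_B|f_t|\le\int(|f_t|-f^*)_++2Np(B). \tag{6}
$$

To bound the first term, collect $f_t,f_{N+1},\dots,f_{2N}$ in a vector $f$. By fact (e) and Lemma 1(ii),

$$
\mathbb E\int\|f\|=\mathbb E\sup_{\|\psi\|\le1}\int\langle f,\psi\rangle\le\frac{\sqrt{N+1}\,\Lambda}\sigma .
$$

At each point, at most one coordinate of $f$ exceeds all the others in absolute value, and its excess is at most $\|f\|$. The $N+1$ coordinates are exchangeable, so

$$
\mathbb E\int(|f_t|-f^*)_+\le\frac1{N+1}\,\mathbb E\int\|f\|\le\frac\Lambda{\sigma\sqrt N}. \tag{7}
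$$

Combining (4)–(7) with Lemma 1(ii), and using $32N/\beta=\epsilon/2$, we obtain

$$
\mathbb E\,\frac1N\sum_{t=1}^N\Delta_{\mu_t}(K_th_t)\le(2b+1)\frac\Lambda{\sigma\sqrt N}+\frac\epsilon2. \tag{8}
$$

*Passing to a new task.* The kernel $K_t$ is independent of task $t$ and of its sample. By Hoeffding's lemma, each empirical gap in step 4 has a sub-Gaussian error with variance proxy $1/(2m)$. The class $\mathcal H_0$ is closed under complements, so the largest absolute error has expectation at most $\sqrt{\ln|\mathcal H_0|/m}\le1/\beta$. Consequently

$$
\mathbb E\,U_{\mathcal H}(K_t)=\mathbb E\max_{h\in\mathcal H_0}\Delta_{\mu_t}(K_th)\le\mathbb E\,\Delta_{\mu_t}(K_th_t)+\frac2\beta .
$$

Average over $t$, and use (8) and the convexity of $U_{\mathcal H}$. The theorem follows because $2/\beta\le\epsilon/2$, $b\le C\ln(2d/\epsilon)$ and

$$
\frac1{\sigma^2N}=\frac{9d}{RN}\le\frac{27}R\Big(1+\frac dT\Big).\qquad\blacksquare
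$$

Some comments on this result follow.

1. The class $\mathcal H$ affects the bound only through the number of examples per task. In particular, the same number of tasks protects against all measurable classifiers.

2. Adding Gaussian noise of variance $R/d$, with no learning, gives the bound $\Lambda\sqrt{d/R}$ by fact (e). Up to the logarithm, training improves this by a factor $\sqrt{\min\{d,T\}}$. With $2d$ tasks the learner reaches, again up to the logarithm, the bound $\Lambda/\sqrt R$ that holds when $\rho$ is known (Theorem 5).

3. Suppose that all group distributions are at most $\kappa P$ for some probability measure $P$. Suppose also that some representation, however complicated, is exactly fair and has mean square error $k/d$ under $P$. This is the cost of deleting $k$ directions from isotropic data on the unit sphere. Theorem 5 gives $\Lambda\le\kappa\sqrt{k/d}$, so the leading term is of order $\kappa\sqrt{(k/d+k/T)/R}$, up to the logarithm. The number of tasks then scales with the number of directions that must be removed.

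4. As an example, let $x$ be uniform on $\{\pm d^{-1/2}\}^d$ and fix $k$ unknown coordinates. In each task, let $s$ be the parity of a random subset of at least two of them. All group means agree, so the population constraint of [19] accepts the identity map, which has $U=1$. The exponentially many sensitive variables are also mutually orthogonal. Remark 3 nevertheless applies with $\kappa=2$.

## 5 Optimality

We first show that the rate of Theorem 3 cannot be improved beyond its logarithm. We also show that exponentially many examples are unavoidable when the downstream classifier is unrestricted.

**Theorem 4.** *Let $R\le1/4$, and consider any learner whose output always satisfies $D(\hat K)\le R$.*

*(i) Suppose that $\mathcal H$ contains the classifiers $\mathbf 1\{z_j>0\}$ for $j\le d$. For all $L>0$, $T\ge1$ and $m$, there is an environment with $\Lambda\le L$ for which*

$$
\mathbb E\,U_{\mathcal H}(\hat K)\ge\frac18\min\Big\{1,\ \frac L{9\sqrt R}\sqrt{1+\frac dT}\Big\}.
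$$

*This holds even if the training tasks are revealed exactly and all tasks have the same known input marginal.*

*(ii) If $4mT\le(40\sqrt R)^{-d}$, there is an environment with $\Lambda\le4\sqrt{R/d}$ for which $\mathbb E\,U(\hat K)\ge1/5$.*

**Proof.** Let $\alpha=2\sqrt{R/d}$ and let $P$ be uniform on the cube $\{\pm\alpha\}^d\subset\mathcal X$. For $x\sim P$ and $z\sim K(x,\cdot)$, put

$$
\gamma_j=\Pr(z_j>0\mid x_j>0)-\Pr(z_j>0\mid x_j<0)\le1 .
$$

The events $z_j>0$ and $x_j>0$ disagree with probability $(1-\gamma_j)/2$. Each disagreement contributes at least $\alpha^2$ to $\|z-x\|^2$. Hence $D(K)\le R$ implies

$$
\sum_j\gamma_j\ge d/2. \tag{9}
$$

(i) Let task $j$ have two equally likely groups, with distributions $(1\pm\eta x_j/\alpha)P$ for some $\eta\in(0,1]$. On this task the classifier $\mathbf 1\{z_j>0\}$ has gap $\eta\gamma_j$. Let $\rho$ be uniform on a set $G$ of $k$ such tasks, and let $x^G$ be $x$ with the coordinates in $G$ negated. For any family satisfying (1), the Cauchy–Schwarz inequality gives

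$$
\mathbb E_j\Delta_j(g_j)=\eta\,\mathbb E_x\mathbb E_j\,\frac{x_j}\alpha\big(g_j(x)-g_j(x^G)\big)\le2\eta\alpha\sqrt k .
$$

Thus $\Lambda\le L$ for $\eta=\min\{1,L\sqrt{d/(16Rk)}\}$.

If $T>d/4$, take $k=d$. Then (9) gives $U_{\mathcal H}(\hat K)\ge\eta/2$.

Otherwise take $k=2T$ and choose $G$ uniformly at random. Given the training tasks, at least half of $G$ is unseen, and this part is a uniform subset of the unseen indices. By (9), the average of $\gamma_j$ over all unseen indices is at least $(d/2-T)/d\ge1/4$. So $\mathbb E\,U_{\mathcal H}(\hat K)\ge\eta/8$ for some $G$.

In both cases $d/k\ge(1+d/T)/5$, which proves (i).

(ii) The assumption forces $R<1/1600$. By a volume argument, the ball of radius $1/2$ contains $n\ge(40\sqrt R)^{-d}$ points $c_i$ at mutual distance greater than $20\sqrt R$. Independently for each $i$, choose a uniformly random edge $(x_i^+,x_i^-)$ of the cube $c_i+\{\pm\alpha\}^d$. The environment consists of one task, whose groups are uniform on $\{x_i^+\}$ and on $\{x_i^-\}$. Then $\Lambda\le2\alpha$.

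The data involve at most $2mT\le n/2$ of the edges. Given the data, the remaining edges are still uniform. Put $\nu_i=\hat K(x_i^+,\cdot)-\hat K(x_i^-,\cdot)$. Applying (9) to the translated cube gives $\mathbb E\|\nu_i\|_1\ge1$ for each remaining edge.

The balls of radius $10\sqrt R$ about the $c_i$ are disjoint. By Markov's inequality, $|\nu_i|$ has mass at most $2/64$ outside the $i$-th ball. Therefore

$$
\mathbb E\,U(\hat K)=\frac1{2n}\mathbb E\Big\|\sum_i\nu_i\Big\|_1\ge\frac1{2n}\sum_i\Big(\mathbb E\|\nu_i\|_1-\frac4{64}\Big)\ge\frac14-\frac1{32}>\frac15 .
$$

Some fixed choice of the edges satisfies the same bound. $\blacksquare$

Next we show that $\Lambda$ also describes what is achievable in a single, known environment. Neither inequality involves the dimension.

**Theorem 5.**

*(i) For every environment and every $R>0$, there is a representation with $D(K)\le R$ and $U(K)\le\Lambda/\sqrt R$.*

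*(ii) Suppose that $\mu^1,\mu^2\le\kappa P$ almost surely, for some probability measure $P$. Then every representation satisfies*

$$
\Lambda\le\kappa\sqrt{D_P(K)}+\sqrt{2\kappa U(K)},
$$

*where $D_P(K)\le D(K)$ is the mean of $\|z-x\|^2$ when $x\sim P$ and $z\sim K(x,\cdot)$.*

Thus, along any sequence of environments with bounded $\kappa$, distortion and unfairness can tend to zero together if and only if $\Lambda\to0$.

**Proof.** (i) In this proof take $r=R/2$, and take $\sigma=\omega$ so small that $\sigma\sqrt d+\omega+\sqrt r\le\sqrt R$. Let $K_M$ add $\mathcal N(0,\sigma^2I)$ noise, apply $[\cdot]$ and then apply $M\in\mathcal M_r$. Then $D(K_M)\le R$.

Fix a measurable family $h_\mu:\mathcal Z\to[0,1]$. Let $\lambda$ be a probability vector on pairs of distinct net points. Lemma 2, with weights $\lambda(z,z')/\|z-z'\|^2$, gives $M\in\mathcal M_r$ with

$$
\sum_{z\ne z'}\lambda(z,z')\,\frac{\mathbb E_\mu|Mh_\mu(z)-Mh_\mu(z')|^2}{\|z-z'\|^2}\le\frac1{4R}.
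$$

The left side is convex in $M$ and linear in $\lambda$. By the minimax theorem, one $M$ works for all $\lambda$. For this $M$, the map $G(z)=(Mh_\mu(z))_\mu$ from $\mathcal Z$ to $L_2(\rho)$ has Lipschitz constant at most $1/(2\sqrt R)$.

Extend $G$ by Kirszbraun's theorem and compose it with the projection onto $\mathcal X$. The resulting map has the same Lipschitz bound, and is within $\omega/(2\sqrt R)$ of $x\mapsto G([x])$. By fact (e), the map $x\mapsto(K_Mh_\mu(x))_\mu$ is therefore $1/\sqrt R$-Lipschitz. Lemma 1(i) gives

$$
\mathbb E_\mu\Delta_\mu(K_Mh_\mu)\le\Lambda/\sqrt R .
$$

The left side is bilinear in $M$ and $(h_\mu)$. A second use of the minimax theorem gives one $M$ that works for every family, which is the claim.

(ii) Let $f_\mu$ be the density of $\mu^1-\mu^2$ with respect to $P$, so that $|f_\mu|\le\kappa$. Put $\bar f_\mu(z)=\mathbb E[f_\mu(x)\mid z]$. Then

$$
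\mathbb E_\mu\mathbb E\bar f_\mu^2\le\kappa\,\mathbb E_\mu\mathbb E|\bar f_\mu|=2\kappa U(K).
$$

Take a family satisfying (1). Subtracting constants, we may assume $g_\mu(0)=0$, so that $\mathbb E_\mu g_\mu(z)^2\le1$ on $\mathcal X$. Now

$$
\Delta_\mu(g_\mu)=\mathbb E\big[f_\mu(x)(g_\mu(x)-g_\mu(z))\big]+\mathbb E\big[\bar f_\mu(z)g_\mu(z)\big].
$$

Average over $\mu$, apply the Cauchy–Schwarz inequality to each term, and use Lemma 1(i). $\blacksquare$

## 6 Conclusion

We have determined, up to a logarithm, the minimax rate at which demographic parity transfers to new tasks under a distortion budget. The mean differences used in [19] as a relaxation control the original problem, once they are measured in trace norm and over all Lipschitz features.

Three questions remain. We do not know whether the logarithm is necessary. We have not optimized the power of $d$ in the number of examples per task. Finally, the method works with an exponentially large net, and it would be valuable to find natural environments in which the same rate is attained in polynomial time.

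# Appendix

Appendix A records standard facts and proves Lemmas 1 and 2. Appendix B proves the smoothing theorem on which Theorem 3 rests.

## A Auxiliary results

**(a) Kirszbraun's theorem.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

**(b) Minimax theorem.** Let $X$ be a compact convex subset of a Euclidean space and let $Y$ be convex. If $F(x,y)$ is continuous and convex in $x$ and affine in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

**(c) Talagrand's inequality** [22]. Let $\gamma$ be a Gaussian measure with covariance $\sigma^2I$, in any dimension. Every probability measure $q$ has a coupling with $\gamma$ whose mean squared distance is at most $2\sigma^2\mathrm{KL}(q\|\gamma)$. Optimal couplings can be chosen measurably in a parameter [24, Corollary 5.22].

**(d) Gibbs variational formula.** For bounded $H$ and $\tau>0$,

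$$
\tau\ln\mathbb E_Qe^{H/\tau}=\max_{Q'}\big\{\mathbb E_{Q'}H-\tau\,\mathrm{KL}(Q'\|Q)\big\}.
$$

The maximizer is proportional to $e^{H/\tau}Q$.

**(e) Gaussian smoothing.** The operator $S$ does not increase Lipschitz constants. If $w$ takes values in a Hilbert space and $\|w\|\le b$, then $Sw$ is $b/\sigma$-Lipschitz. Indeed, its derivative in a unit direction $e$ is $\sigma^{-1}\mathbb E[\langle\zeta,e\rangle w(x+\sigma\zeta)]$, where $\zeta$ is a standard Gaussian vector.

**Proof of Lemma 1.** (i) Given a 1-Lipschitz map $\phi$, put $a_\mu=(\Sigma_\phi^{1/2})^+\Delta_\mu(\phi)$, where $+$ denotes the pseudo-inverse. Then $\mathbb E\,a_\mu\otimes a_\mu\preceq I$. So $g_\mu=\langle a_\mu,\phi\rangle$ satisfies (1), and $\mathbb E\Delta_\mu(g_\mu)=\operatorname{tr}\Sigma_\phi^{1/2}$.

Conversely, let $(g_\mu)$ satisfy (1). By Jensen's inequality, so does its conditional expectation with respect to any finite partition $\{\Omega_i\}$ of the tasks. Since $C(\mathcal X)$ is separable, these conditional expectations approximate $g$ in $L_1(\rho;C(\mathcal X))$. We may therefore assume that

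$$
g_\mu=\langle a_\mu,\phi\rangle,\qquad a_{\mu,i}=\mathbf 1\{\mu\in\Omega_i\}/\sqrt{\rho(\Omega_i)} .
$$

Here $\mathbb E\,a_\mu\otimes a_\mu=I$, so (1) says that $\phi$ is 1-Lipschitz. The Cauchy–Schwarz inequality, applied to each coordinate in an eigenbasis of $\Sigma_\phi$, gives $\mathbb E\langle a_\mu,\Delta_\mu(\phi)\rangle\le\operatorname{tr}\Sigma_\phi^{1/2}$.

(ii) Choose a near maximizer $w$ measurably from a countable dense set of 1-Lipschitz maps with $w(0)=0$. Define

$$
g_\mu=\frac1{\sqrt n}\sum_t\mathbb E[w_t\mid\mu_t=\mu].
$$

By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E_\mu|g_\mu(x)-g_\mu(x')|^2\le\mathbb E\sum_t|w_t(x)-w_t(x')|^2\le\|x-x'\|^2 .
$$

Part (i) now gives $\mathbb E\sum_t\Delta_{\mu_t}(w_t)=\sqrt n\,\mathbb E_\mu\Delta_\mu(g_\mu)\le\sqrt n\,\Lambda$. $\blacksquare$

**Proof of Lemma 2.** If $\mathcal E(\mathrm{id})=0$, take $M=I$. Otherwise rescale the weights so that $\mathcal E(\mathrm{id})=r/2$. Let $\mathcal C$ be the set of stochastic matrices with $\mathcal E(Mh)\le1/16$ for all $h:\mathcal Z\to[0,1]$. This set is compact and convex, and we must show that it meets $\mathcal M_r$.

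Fix a strictly positive probability vector $\nu$ on $\mathcal Z$. Let $L$ be the self-adjoint operator on $L_2(\nu)$ with $\langle g,Lg\rangle=\mathcal E(g)$. Then $-L$ generates a Markov chain that is reversible for $\nu$. Hence

$$
M=(I+L)^{-1}=\int_0^\infty e^{-t}e^{-tL}\,dt
$$

is stochastic and preserves $\nu$. Since $L(I+L)^{-2}\preceq I/4$,

$$
\mathcal E(Mh)=\mathcal E\big(M(h-\tfrac12)\big)\le\tfrac14\|h-\tfrac12\|_{L_2(\nu)}^2\le\tfrac1{16},
$$

so $M\in\mathcal C$. Since $I-M\preceq L$,

$$
\sum_{z,z'}\nu(z)M(z,z')\|z-z'\|^2=2\langle\mathrm{id},(I-M)\mathrm{id}\rangle\le2\mathcal E(\mathrm{id})=r .
$$

Thus, for each positive $\nu$, some member of $\mathcal C$ has $\nu$-average distortion at most $r$. By compactness this holds for every probability vector $\nu$. By (b), one member of $\mathcal C$ works for all $\nu$, and this member lies in $\mathcal M_r$. $\blacksquare$

## B Online smoothing

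Each function $g_t$ is $1/\sigma$-Lipschitz, so the obvious bound for $g=(g_1,\dots,g_N)$ is $\sqrt N/\sigma$. The next theorem replaces $\sqrt N$ by a logarithm, up to a bounded error and a small exceptional set. It is deterministic: each $h_t$ may be chosen by an adversary who has seen $M_t$.

**Theorem 6.** *Run the main stage with any prior $\pi$, and with arbitrary functions $h_t:\mathcal Z\to[0,1]$ in step 4. Then $\pi(B)\le1/\beta$. Moreover, with $b=C\ln(N\beta)$, there is a $b/\sigma$-Lipschitz map $v:\mathbb R^d\to[0,1]^N$ such that $\|g-v\|\le b$ outside $B$.*

**Proof.** Suppose that the points of a level-$j$ cloud are independent with law $\mathcal N(x',\sigma^2I)$, for some $x'\in\mathbb R^d$. Hoeffding's inequality gives

$$
\Pr\big(|\theta(u_t)-g_t(x')|>2^{-j-2}\big)\le2e^{-\ell/8}\le\frac1{4N}. \tag{10}
$$

*The set $F_t$ has small probability under $Q_t$.* Put $k_t=\mathrm{KL}(Q_t\|Q)$. Apply (c) conditionally on $(x,j)$, and use the chain rule for relative entropy. The coupling in step 2 then satisfies $\mathbb E\sum_i\|\xi_i-\xi_i'\|^2\le2\sigma^2k_t$. By (2),

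$$
\mathcal E_t(\mathrm{id})\le4\sigma^2k_t+8n_J\omega^2. \tag{11}
$$

Suppose that $\theta\in F_t$ and that $|\theta'(u_t)-g_t(x)|\le2^{-j-2}$. Then $|\theta(u_t)-\theta'(u_t)|\ge2^{-j-2}$, and the Cauchy–Schwarz inequality gives

$$
\sum_i|u_t(\xi_i)-u_t(\xi_i')|^2\ge n_j4^{-j-2}=\frac\ell{16}.
$$

Under the coupling, the left side has expectation $\mathcal E_t(M_th_t)$. Apply (10) to $\theta'$, and then use Markov's inequality, Lemma 2 and (11):

$$
Q_t(F_t)\le\frac1{4N}+\frac{16}\ell\cdot\frac{4\sigma^2k_t+8n_J\omega^2}{8r}\le\frac5{4N}+\frac{k_t}{2N}. \tag{12}
$$

The last step uses $\ell\ge16$, $\sigma^2\le r/N$, $n_J\le4N\ell$ and $\omega^2=r/(64N^2)$.

*The rising temperature absorbs the term $k_t$.* Let $\Phi_t=\tau_t\ln\mathbb E_Qe^{H_t/\tau_t}$, with $\tau_0=1$ and $\Phi_0=0$. For $\tau\ge1$ we have $\tau(e^{1/\tau}-1)\le2$. Using (d) twice,

$$
\begin{aligned}
\Phi_t&=\tau_t\ln\mathbb E_Qe^{H_{t-1}/\tau_t}+\tau_t\ln\mathbb E_{Q_t}e^{\mathbf 1_{F_t}/\tau_t}\\
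&\le\mathbb E_{Q_t}H_{t-1}-\tau_tk_t+2Q_t(F_t)\\
&\le\Phi_{t-1}-\frac{k_t}N+2Q_t(F_t).
\end{aligned}
$$

By (12), each round increases $\Phi$ by at most $5/(2N)$. Since $\tau_N=2$,

$$
\int W\,d\pi=\mathbb E_Qe^{H_N/2}\le e^{5/4}<4 .
$$

Markov's inequality gives $\pi(B)\le1/\beta$.

*Few rounds separate two nearby points.* Fix $x\notin B$, a point $x'\in\mathbb R^d$ and a level $j$. Let $N_j$ be the number of rounds with $|g_t(x)-g_t(x')|>2^{-j}$. Let $Q'$ be the law of a cloud with centre $x$ and level $j$ whose points are drawn independently from $\mathcal N(x',\sigma^2I)$. By (10), $Q'(F_t)\ge1/2$ in each of these $N_j$ rounds. Also

$$
\mathrm{KL}\big(Q'\,\|\,Q(\cdot\mid x)\big)=\ln J+\frac{n_j\|x-x'\|^2}{2\sigma^2}.
$$

Since $W(x)\le4\beta$, formula (d) yields

$$
\frac{N_j}4\le\frac12\mathbb E_{Q'}H_N\le\ln(4J\beta)+\frac{4^j\ell\,\|x-x'\|^2}{2\sigma^2}.
$$

Every $c\in[0,1]$ satisfies $c^2\le4^{-J}+\sum_{j=1}^J4^{1-j}\mathbf 1\{c>2^{-j}\}$. Apply this with $c=|g_t(x)-g_t(x')|$ and sum over $t$:

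$$
\|g(x)-g(x')\|^2\le1+\frac{16}3\ln(4J\beta)+8J\ell\,\frac{\|x-x'\|^2}{\sigma^2}\le b_0^2\Big(1+\frac{\|x-x'\|^2}{\sigma^2}\Big), \tag{13}
$$

where $b_0=C\ln(N\beta)$.

*Extension.* Choose a maximal $\sigma$-separated subset $Y$ of the complement of $B$. By (13), $g$ is $\sqrt2\,b_0/\sigma$-Lipschitz on $Y$. Extend it to $\mathbb R^d$ by (a), and project the values onto $[0,1]^N$. The resulting map $v$ has the same Lipschitz bound and agrees with $g$ on $Y$.

Each $x\notin B$ is within distance $\sigma$ of some $x'\in Y$. Hence

$$
\|g(x)-v(x)\|\le\|g(x)-g(x')\|+\|v(x')-v(x)\|\le2\sqrt2\,b_0 .
$$

The theorem follows with $b=2\sqrt2\,b_0$. $\blacksquare$
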